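# Multi-objective Bandits: Optimizing the Generalized Gini Index from One Observation per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandits in which every pull imposes a cost on each of $D$ individuals. The learner must minimize the Generalized Gini Index (GGI) of their average costs, but sees the cost of only one individual, of its choice, per round. For the classical Gini weights, we prove that the minimax regret with $K$ arms and $T$ rounds is $\tilde\Theta(\sqrt{K/T})$, with no dependence on $D$. This is the rate of an ordinary scalar bandit. More generally, consider any symmetric, convex, monotone objective in which nobody carries more than $B$ times the uniform weight. With $m$ observations per round we obtain regret $\tilde O(\sqrt{K(1+B/m)/T})$, and we prove a matching lower bound for large populations and long horizons. The upper bound is information-theoretic. It comes from a Bayesian learner that repeatedly interviews small random groups.

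## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly selects one of $K$ arms and pays a random cost. Often the cost falls on many parties at once: a treatment protocol affects many patients, and a scheduling rule affects many users. The learner should then keep these costs both low and balanced. Busa-Fekete et al. (2017) formalized this goal as minimizing the Generalized Gini Index of the average cost vector, and obtained regret $\tilde O(T^{-1/2})$.

Their learner sees the cost of all $D$ individuals after every pull. In a large population, one can usually ask only a few. Methods from group distributionally robust optimization allow for this, but they learn a weight for each individual, and their error contains a term $\sqrt{D/T}$ (Soma et al., 2022). They give no guarantee until there have been enough rounds to hear from everyone. Some price seems plausible. GGI depends on the *ranks* of the individuals, and near a fair solution the ranks are decided by very small differences.

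In this paper we show that, for the classical Gini weights, the price is at most polylogarithmic in $T$. One bit from one individual per round suffices for regret $\tilde O(\sqrt{K/T})$, however large the population is. For general weights $w_1\ge\dots\ge w_D$ summing to one, the relevant parameter is $B=Dw_1$. With $m$ observations per round, the worst-case regret in large populations is

$$\tilde\Theta\Big(\sqrt{K(1+B/m)/T}\Big).$$

So about $B$ observations per round give the same rate as full feedback. The upper bound also covers symmetric convex objectives other than GGI.

The main difficulty is the dependence on $K$. Multilevel Monte Carlo can evaluate one mixture of arms to accuracy $\epsilon$ from $\tilde O(\epsilon^{-2})$ observations. Evaluating all mixtures this way costs $\tilde O(K^2/\epsilon^2)$, with one factor $K$ for sampling the arms and another for the union bound. The multilevel estimate is also non-convex, so the usual online convex optimization guarantees do not apply to it. Our learner never minimizes this estimate. It follows the posterior mean of the optimal mixture, and the estimate appears only in the analysis. At the posterior mean, Jensen's inequality makes its levels telescope in the favorable direction.

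Sections 2–4 introduce the model, the objective and the regret. Section 5 presents the learner and the upper bound, and Section 6 the lower bounds. Section 7 discusses related work and Section 8 concludes. Proofs are in the supplementary material.

## 2. Formal setup

An instance $\nu=(\nu_1,\dots,\nu_K)$ consists of $K\ge2$ distributions on $[0,1]^D$. The coordinates, which we call individuals, may be arbitrarily dependent. The means form the columns of a matrix $\mu\in[0,1]^{D\times K}$.

In round $t=1,\dots,T$, the learner chooses an arm $k_t$ and at most $m$ individuals. A fresh vector $X^{(t)}\sim\nu_{k_t}$ is drawn. Every individual incurs its cost, but only the chosen coordinates are revealed. The learner knows $T$ and may choose the same individual repeatedly. The case $m=D$ is the model of Busa-Fekete et al. (2017).

We write $[n]=\{1,\dots,n\}$, $\Delta_K$ for the probability simplex, and $e_k$ for its vertices. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

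## 3. Generalized Gini Index

For weights $w_1\ge\dots\ge w_D\ge0$, the GGI of $x$ is $G_w(x)=\sum_d w_dx^\downarrow_d$, where $x^\downarrow$ is $x$ sorted in decreasing order. The classical weights $w_d=(2(D-d)+1)/D^2$ give $G_w(x)=D^{-2}\sum_{d,d'}\max(x_d,x_{d'})$.

Our results apply to a larger class. For $B\ge1$, let

$$\mathcal V_B=\Big\{v\in\mathbb R^D:\ 0\le v_d\le B/D,\ \textstyle\sum_dv_d\le1\Big\},$$

and let $\mathcal W_B$ consist of the non-increasing vectors in $\mathcal V_B$.

**Definition 1.** A function $G:[0,1]^D\to\mathbb R$ is *$B$-regular* if it is invariant under permutations of the coordinates and, for every $x$, there is $v\in\mathcal V_B$ such that $G(y)\ge G(x)+v^\top(y-x)$ for all $y$.

Such a function is convex, monotone and 1-Lipschitz in $\|\cdot\|_\infty$. The table gives examples.

| Aggregation function | $B$ |
|---|---|
| GGI with classical weights | $2$ |
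| GGI with $\sum_d w_d=1$ | $Dw_1$ |
| Mean cost of the worst-off fraction $\beta$ | $1/\beta$ |
| $a^{-1}\ln\big(D^{-1}\sum_de^{ax_d}\big)$, $a>0$ | $e^a$ |
| Monotone symmetric norm with $\lVert\mathbf 1\rVert=1$ | $D\lVert e_1\rVert$ |

We first express GGI through small random groups. Let $g=\lceil B\rceil$. A *group* $S$ is a list of $g$ independent uniform elements of $[D]$, and $x_S$ and $\mu_S$ denote the corresponding entries and rows. A *kernel* is a convex function $\varphi:\mathbb R^g\times\mathbb R\to\mathbb R$ with $\varphi(0,0)=0$ and

$$|\varphi(y,\theta)-\varphi(y',\theta')|\le\|y-y'\|_\infty+|\theta-\theta'|.$$

**Proposition 1.** Let $J\ge2$ be an integer and $\kappa=3+\ln J$. There are kernels $\varphi_0,\dots,\varphi_J$ and an affine map $q$ from $\mathcal W_B$ to probability vectors on $\{0,\dots,J\}$ such that, for all $w\in\mathcal W_B$ and $x\in[0,1]^D$,

$$\Big|G_w(x)-\kappa\sum_iq_i(w)\min_{\theta\in[0,1]}\mathbb E_S\,\varphi_i(x_S,\theta)\Big|\le\frac{2B}J.$$

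The proof, in Appendix A, builds on the threshold formula for Lorenz curves (Rockafellar and Uryasev, 2000; Ogryczak and Śliwiński, 2003).

## 4. Regret

For each instance, fix an optimal mixed policy $\alpha^*\in\arg\min_{\alpha\in\Delta_K}G(\mu\alpha)$. Let $\bar X=\frac1T\sum_tX^{(t)}$, and let $\hat\alpha_k$ be the fraction of rounds in which arm $k$ is pulled. The regret and the pseudo-regret are

$$R^{(T)}=G(\bar X)-G(\mu\alpha^*),\qquad \bar R^{(T)}=G(\mu\hat\alpha)-G(\mu\alpha^*).$$

Both are at most 1. Both account for the whole population, including the individuals who are never observed.

## 5. Learning algorithm based on panel surveys

We construct a learner for an arbitrary finitely supported prior $\pi$ on instances. Its guarantee will not depend on $\pi$, so the minimax theorem will give one learner for all instances.

### 5.1. MO-Panel

The learner replaces each observed cost $x$ by a Bernoulli$(x)$ bit. An *interview* of a group $S$ under arm $k$ pulls that arm for $\tau=\lceil B/m\rceil$ rounds and obtains one bit for each entry of $S$. Its outcome lies in $\{0,1\}^g$ and has mean $\mu_Se_k$. Set

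$$\Lambda=\ln(3BT),\qquad A=\lceil12\Lambda\rceil,\qquad N=\Big\lfloor\frac T{2A\tau}\Big\rfloor,\qquad L=\lfloor\log_2(N/K)\rfloor.$$

We assume $N\ge2K$, since otherwise Theorem 1 below is trivial.

A *panel* $Z$ has three independent random ingredients:

- a group $S$;
- a depth $\ell\in\{0,\dots,L\}$ with $\mathbb P(\ell\ge j)=2^{-j}$;
- independent marks $U_{s,k}$, uniform on $\{1/N,2/N,\dots,1\}$, for $s\in[2^L]$ and $k\in[K]$.

It also contains potential outcomes $Y_{s,k}$ of independent interviews of $S$ under arm $k$. Given the instance, the panels $Z_1,\dots,Z_N$ are i.i.d.

A *design* is a vector $u\in[1/N,1]^K$ such that every $Nu_k$ is a power of two. The *view* $Z[u]$ consists of $S$, $\ell$, the marks with $s\le2^\ell$, and the outcomes $Y_{s,k}$ with $s\le2^\ell$ and $U_{s,k}\le u_k$. An interview is conducted only when its outcome is needed.

**Algorithm 1: MO-Panel$(\pi)$**

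1. Set $c_0=(1,\dots,1)\in\mathbb R^K$.
2. For $n=1,\dots,N$:
   - (a) Let $Nu_{n,k}$ be the largest power of two not exceeding $c_{n-1,k}$.
   - (b) Conduct the interviews still missing from $Z_1[u_n],\dots,Z_{n-1}[u_n]$.
   - (c) Draw a new panel and observe $Z_n[u_n]$.
   - (d) Let $\alpha_n$ be the posterior mean of $\alpha^*$, and set $c_n=c_{n-1}+\alpha_n$.
3. Bring the total number of pulls of each arm $k$ up to $\lfloor Tc_{N,k}/(N+K)\rfloor$. Fill any remaining rounds arbitrarily.

Play stops after $T$ rounds in any case. For the analysis we define all variables by running the loop to its end. They then live on a finite probability space.

Let $\mathcal G_n$ and $\mathcal F_n$ be the information available after (b) and after (c). Let $\mathcal G_n^j$ be generated by $\mathcal G_n$ and the view that $Z_n$ would give under $u_n$ if its depth were $j$. For a function $y^*$ of the instance, write

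$$y_n^-=\mathbb E[y^*\mid\mathcal G_n],\qquad y_n^j=\mathbb E[y^*\mid\mathcal G_n^j],\qquad y_n=\mathbb E[y^*\mid\mathcal F_n].$$

We use two properties of these posterior means.

**(P1)** The depth $\ell_n$ is independent of the instance and $\mathcal G_n^L$ jointly. Hence $y_n=y_n^{\ell_n}$.

**(P2)** For a fixed design $u$, the function $y_n[u]=\mathbb E[y^*\mid Z_1[u],\dots,Z_n[u]]$ is symmetric in $Z_1,\dots,Z_n$, and $y_n=y_n[u_n]$. Indeed, the likelihood of an instance is proportional to the product of the probabilities of the revealed outcomes, whatever adaptive order they were revealed in.

### 5.2. Regret analysis

**Theorem 1.** There is an absolute constant $C$ with the following property. For all $K,D,m,T$ and every $B$-regular $G$, some learner satisfies, on every instance,

$$\max\big\{\mathbb ER^{(T)},\,\mathbb E\bar R^{(T)}\big\}\le C\ln^5(3BT)\sqrt{\frac{K(1+B/m)}T}.$$

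The learner uses only one bit from each observation.

The proof has five steps. Unless an instance is fixed, expectations include the prior.

**Step 1.** The design keeps pace with the posterior means, and the interviews fit within their average. Let $V_u(\alpha)=1+\sum_k\alpha_k^2/u_k$ and $\bar\alpha=\frac1N\sum_n\alpha_n$.

**Lemma 1.** MO-Panel satisfies

$$\sum_{n,k}\frac{\alpha_{n,k}}{u_{n,k}}\lesssim KN\Lambda,\qquad \sum_n\mathbb EV_{u_n}(\alpha_n^-)\le\sum_n\mathbb EV_{u_n}(\alpha_n)\lesssim N\Lambda^2,$$

and $\mathbb E\bar R^{(T)}\le\mathbb E[G(\mu\bar\alpha)-G(\mu\alpha^*)]+5K/N$.

**Step 2.** We introduce the multilevel estimate. Take the kernels of Proposition 1 with $J=gN$. For $z=(\alpha,\theta)$ with $\alpha\ge0$, $\|\alpha\|_1\le1$ and $\theta\in[0,1]$, put

$$F_i(z)=\mathbb E_S\,\varphi_i(\mu_S\alpha,\theta),\qquad f_i(\alpha)=\min_{\theta\in[0,1]}F_i(\alpha,\theta).$$

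Given a panel and a design, define $g\times K$ matrices by $\hat\mu_{-1}=0$ and

$$\hat\mu_je_k=\frac1{2^ju_k}\sum_{s\le2^j}Y_{s,k}\mathbf 1(U_{s,k}\le u_k),\qquad \zeta_j=\hat\mu_j-\hat\mu_{j-1}\qquad(0\le j\le L).$$

Let $h_{i,j}(z)=\varphi_i(\hat\mu_j\alpha,\theta)$ for $j\ge0$, and $h_{i,-1}=0$. Each $h_{i,j}$ is convex, and

$$|h_{i,j}(z)-h_{i,j-1}(z)|\le\delta_j(\alpha):=\|\zeta_j\alpha\|_\infty+\mathbf 1(j=0).\tag{1}$$

Following Rhee and Glynn (2015), define

$$H_i^u(z;Z)=2^{\ell+1}\big(h_{i,\ell}(z)-h_{i,\ell-1}(z)\big)\mathbf 1(\ell<L).$$

**Lemma 2.** For a fixed instance, design $u$ and point $z$,

$$\mathbb E\,\delta_j(\alpha)^2\lesssim\Lambda2^{-j}V_u(\alpha),\qquad \mathbb EH_i^u(z;Z)\ge F_i(z),\qquad \mathbb EH_i^u(z;Z)^2\lesssim\Lambda^2V_u(\alpha).$$

The posterior mean depends on the noise in the newest panel. The next lemma bounds the effect of this dependence. In iteration $n$, the objects $\hat\mu_j,\zeta_j,\delta_j,h_{i,j}$ always refer to $Z_n$ and $u_n$.

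**Lemma 3.** Let $\gamma_{n,j}=\|\zeta_j(\alpha_n^j-\alpha_n^-)\|_\infty$. For every $j\le L$, $\ \sum_n\mathbb E\gamma_{n,j}\lesssim\Lambda^{3/2}\sqrt{KN}$.

Lemmas 1–3 are proved in Appendix B.

**Step 3.** We show that the estimate, evaluated at the posterior mean, is not much larger than the value of $\alpha^*$. Choose $z_i^*=(\alpha^*,\theta_i^*)$ with $F_i(z_i^*)=f_i(\alpha^*)$, and let $z_{n,i}=\mathbb E[z_i^*\mid\mathcal F_n]$. Let $\rho$ denote clipping to $[-1,1]$, and put

$$\lambda=\Lambda^{-1}\sqrt{K/N},\qquad \psi_{n,i}=\rho\big(\lambda H_i^{u_n}(z_{n,i};Z_n)\big).$$

**Proposition 2.** There are $\mathcal G_n$-measurable variables $\varepsilon_n$ with $\sum_n\mathbb E\varepsilon_n\lesssim K\Lambda^2$ such that, for all $n$ and $i$,

$$\mathbb E[\psi_{n,i}+\psi_{n,i}^2\mid\mathcal G_n]\le\lambda\,\mathbb E[f_i(\alpha^*)\mid\mathcal G_n]+\varepsilon_n.$$

The proof is in Appendix C.

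**Step 4.** We show that the same estimate is not much smaller than the true value of $\alpha_n$. This needs an argument because $z_{n,i}$ was computed from $Z_n$. By (P2), the newest panel is treated like every other panel, except through the sequence of designs. That sequence can be described with $O(K\Lambda^2)$ bits.

**Proposition 3.** Let $I\in\{0,\dots,J\}$ be any random index, possibly depending on the instance and on all panels. Then

$$\lambda\sum_n\mathbb Ef_I(\alpha_n)\le\sum_n\mathbb E\psi_{n,I}+O(K\Lambda^2).$$

The proof is in Appendix D.

**Step 5.** We draw $I$ according to a subgradient of $G$ at $\mu\bar\alpha$ and combine Propositions 1–3. This bounds the Bayesian pseudo-regret, and the minimax theorem then removes the prior. The details are in Appendix E.

### 5.3. Regret vs. pseudo-regret

Passing to the realized costs introduces no dependence on $D$.

**Lemma 4.** For every learner and instance, $\mathbb ER^{(T)}\le\mathbb E\bar R^{(T)}+\sqrt{\ln(eB)/T}$.

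*Proof.* Let $\eta=\bar X-\mu\hat\alpha$. The Azuma–Hoeffding inequality gives $\mathbb P(\eta_d\ge s)\le e^{-2Ts^2}$. Using a subgradient at $\bar X$, for any $a\ge0$ we have

$$R^{(T)}-\bar R^{(T)}\le\max_{v\in\mathcal V_B}v^\top\eta\le a+\frac BD\sum_d(\eta_d-a)_+.$$

The expectation is at most $a+Be^{-2Ta^2}\sqrt{\pi/(8T)}$. Take $a=\sqrt{\ln B/(2T)}$ and apply Cauchy–Schwarz. ∎

## 6. Lower bounds

If all individuals have identical costs, any GGI with weights summing to one reduces to a scalar bandit. Its minimax regret is therefore $\Omega(\sqrt{K/T})$ for $T\ge K$ (Auer et al., 2002). Together with Theorem 1, this settles the classical case.

**Corollary 1.** For the classical Gini weights, all $D,m\ge1$ and $T\ge K$, the minimax regret is $\sqrt{K/T}$ up to a factor $O(\ln^5T)$.

The factor $B/m$ is also necessary, and it must multiply $K$.

**Theorem 2.** Let $B\ge2$ be an integer, let $T\ge K^3(1+B/m)$, and let $D\ge2^{21}m$ be a multiple of $2\lfloor K/2\rfloor B$. Let $G$ be the GGI that averages the $D/B$ largest coordinates. For every learner there is an instance with

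$$\mathbb ER^{(T)}\gtrsim\sqrt{K(1+B/m)/T}.$$

Finally, returning to the same individuals is essential.

**Proposition 4.** Take the classical Gini weights, $K=2$, and any $T$ and $M$. A learner that observes each individual at most $M$ times has worst-case expected regret at least $\frac1{16(M+1)^2}-o(1)$ as $D\to\infty$.

Both results are proved in Appendix F.

## 7. Related work

The GGI bandit and its regret are due to Busa-Fekete et al. (2017). Agrawal and Devanur (2014) obtain $\tilde O(\sqrt{K/T})$ for Lipschitz concave functions of the average outcome, and Hossain et al. (2021) study Nash welfare. These works observe the entire outcome vector.

Sampling one group at a time is standard in group distributionally robust optimization and multi-distribution learning (Haghtalab et al., 2022). Soma et al. (2022) treat rank-weighted objectives, which are exactly GGIs, and Bai et al. (2025) allow several queries per round. With a bandit algorithm for the minimizing player, these two-player methods give $\tilde O(\sqrt{(K+D)/T})$ in our model for $m=1$. Theorem 1 improves on this when $D\gg KB$. The idea of topping up a stored sample when a weight doubles, and of controlling the sum of the coordinatewise maxima of the iterates, comes from Zhang et al. (2024). For posterior means, that control follows from Doob's inequality.

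Our objective is a nested expectation with a nonsmooth outer function. For such problems, Hu et al. (2020) obtain sample complexity of order $\epsilon^{-4}$ by sample averaging. Multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015) has been applied to nested risk estimation (Giles and Haji-Ali, 2019) and to nested optimization (Şen et al., 2026). In the optimization works, a sample provides information on the whole decision vector and incurs no regret. Proposition 4 is a moment-matching obstruction of the kind found by Bullins et al. (2016) for missing attributes.

Bounding Bayesian regret by the entropy of the optimal action follows Russo and Van Roy (2016), and removing the prior follows Bubeck et al. (2015). Step 4 adapts the backward exchangeability argument of Vovk (2002); see also Aden-Ali et al. (2023). To our knowledge, the telescoping of multilevel estimates at posterior means is new, as is its combination with these tools.

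## 8. Conclusion and future work

We determined, up to logarithmic factors, how the worst-case regret of fair bandit learning in large populations depends on the number of individuals observed. For the classical Gini weights, one bit per round gives the rate of a scalar bandit.

The guarantee holds in expectation and for a known horizon. MO-Panel is explicit for a given prior, but the prior-free learner comes from the minimax theorem, and we do not claim that it is computationally efficient. Finding a polynomial-time learner with the same regret is the main open problem.

## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
- Agrawal, S., Devanur, N. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
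- Bai, H., Yu, D., Li, S., Luo, H., Zhang, L. Group distributionally robust optimization with flexible sample queries. arXiv:2505.15212, 2025.
- Bubeck, S., Dekel, O., Koren, T., Peres, Y. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- Bullins, B., Hazan, E., Koren, T. The limits of learning with missing data. *NIPS*, 2016.
- Busa-Fekete, R., Szörényi, B., Weng, P., Mannor, S. Multi-objective bandits: Optimizing the generalized Gini index. *ICML*, 2017.
- Dümbgen, L., van de Geer, S., Veraar, M., Wellner, J. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.
- Giles, M. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Giles, M., Haji-Ali, A.-L. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*, 2019.
- Haghtalab, N., Jordan, M., Zhao, E. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.
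- Hossain, S., Micha, E., Shah, N. Fair algorithms for multi-agent multi-armed bandits. *NeurIPS*, 2021.
- Hu, Y., Chen, X., He, N. Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optim.*, 2020.
- Ogryczak, W., Śliwiński, T. On solving linear programs with the ordered weighted averaging objective. *Eur. J. Oper. Res.*, 2003.
- Rhee, C.-H., Glynn, P. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- Rockafellar, R. T., Uryasev, S. Optimization of conditional value-at-risk. *J. Risk*, 2000.
- Russo, D., Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Şen, B., Hu, Y., Kuhn, D. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
- Soma, T., Gatmiry, K., Gupta, S., Jegelka, S. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.
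- Vovk, V. On-line confidence machines are well-calibrated. *FOCS*, 2002.
- Zhang, Z., Zhan, W., Chen, Y., Du, S., Lee, J. Optimal multi-distribution learning. *COLT*, 2024.

---

# Supplementary material

We use four standard facts.

**(F1)** For independent centered random vectors $\xi_s\in\mathbb R^g$,
$$\mathbb E\Big\|\sum_s\xi_s\Big\|_\infty^2\lesssim\ln(2g)\sum_s\mathbb E\|\xi_s\|_\infty^2.$$
This is Nemirovski's inequality (Dümbgen et al., 2010).

**(F2)** If $Q$ is a sum of independent $[0,1]$-valued variables, then $\mathbb Ee^Q\le e^{2\mathbb EQ}$. Hence $\mathbb P(Q\ge2\mathbb EQ+x)\le e^{-x}$.

**(F3)** Let $p$ and $p'$ be the conditional means of a random probability vector given a $\sigma$-field and a finer one. Then $\mathbb E\,\mathrm{KL}(p'\|p)=\mathbb E[\mathrm{Ent}(p)-\mathrm{Ent}(p')]$, where $\mathrm{Ent}$ is Shannon entropy. Along a filtration, these expected divergences sum to at most the logarithm of the dimension.

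**(F4)** For real $x$, $\ \rho(x)+\rho(x)^2\le x+\min(|x|,x^2)$. If $|x|\le a+b$ with $a,b\ge0$, then $\min(|x|,x^2)\le4a^2+2b$. Both follow by checking cases.

## A. Proof of Proposition 1

View $x^\downarrow$ as the step function $x^\downarrow(s)=x^\downarrow_{\lceil sD\rceil}$ on $(0,1]$, and let $\mathcal L_\beta(x)=\int_0^\beta x^\downarrow(s)\,ds$. Put $\varphi_0=0$. For $i\in[J]$, let $\beta_i=i/J$, $r_i=\lceil2g\beta_i+\ln J\rceil$ and

$$\varphi_i(y,\theta)=\frac1{r_i}\Big[g\beta_i\theta+\max_{P\subseteq[g],\,|P|\le r_i}\ \sum_{p\in P}(y_p-\theta)\Big].$$

This is a maximum of linear functions. In each of them the coefficient of $y$ has $\ell_1$-norm at most 1, and the coefficient of $\theta$ lies in $[-1,1]$. So $\varphi_i$ is a kernel. We claim that

$$\mathcal L_{\beta_i}(x)-\frac1J\le\frac{r_i}g\min_{\theta\in[0,1]}\mathbb E_S\,\varphi_i(x_S,\theta)\le\mathcal L_{\beta_i}(x).\tag{2}$$

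For the upper bound, drop the restriction on $|P|$. This gives $\beta_i\theta+\int_0^1(x^\downarrow-\theta)_+$, which equals $\mathcal L_{\beta_i}(x)$ at $\theta=x^\downarrow(\beta_i)$.

For the lower bound, represent the entries of $x_S$ as $x^\downarrow(s_p)$ with independent uniform $s_p$. Call $p$ marked if $s_p\le\beta_i$. The maximum over $P$ is at least the sum of $(x^\downarrow(s_p)-\theta)_+$ over those marked $p$ for which fewer than $r_i$ other positions are marked. The latter condition is independent of $s_p$, and by (F2) it has probability at least $1-1/J$. Thus

$$\frac{r_i}g\,\mathbb E_S\,\varphi_i(x_S,\theta)\ge\beta_i\theta+\Big(1-\frac1J\Big)\int_0^{\beta_i}(x^\downarrow-\theta)_+\ge\mathcal L_{\beta_i}(x)-\frac1J.$$

Now let $\phi(s)=Dw_{\lceil sD\rceil}$, so that $G_w(x)=\int_0^1\phi\,x^\downarrow$. Let $\phi_i$ be the average of $\phi$ on $((i-1)/J,i/J]$. Put $\phi_{J+1}=0$ and $\omega_i=\phi_i-\phi_{i+1}\ge0$. The $\omega_i$ are linear in $w$, with $\sum_i\omega_i\le B$ and $\sum_i\omega_i\beta_i\le1$.

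Since $\phi$ is monotone with values in $[0,B]$, replacing it by these averages changes it by at most $B/J$ in $L_1$. Hence

$$\Big|G_w(x)-\sum_i\omega_i\mathcal L_{\beta_i}(x)\Big|\le B/J.$$

Also, $\sum_i\omega_ir_i/g\le2+(1+\ln J)B/g\le\kappa$. Define $q_i=\omega_ir_i/(g\kappa)$ for $i\ge1$, and give the remaining mass to $q_0$. The claim follows from (2). ∎

## B. Proofs of Lemmas 1–3

**Lemma 1.** We have $Nu_{n,k}\ge c_{n-1,k}/2$, and $x\le\log_2(1+x)$ on $[0,1]$. So for each $k$,

$$\sum_n\frac{\alpha_{n,k}}{u_{n,k}}\le2N\sum_n\log_2\frac{c_{n,k}}{c_{n-1,k}}\le2N\log_2(N+1).$$

This gives the first claim. It also gives $\sum_nV_{u_n}(\alpha_n)\lesssim N+N\Lambda\sum_k\max_n\alpha_{n,k}$.

The sequence $(\alpha_{n,k})_n$ is a $[0,1]$-valued martingale with mean $a_k=\mathbb E\alpha_k^*$. By Doob's maximal inequality,

$$\sum_k\mathbb E\max_n\alpha_{n,k}\le\sum_k\int_0^1\min(1,a_k/x)\,dx=\sum_ka_k\ln(e/a_k)\le\ln(eK).$$

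This proves the bound $N\Lambda^2$. The comparison with $\alpha_n^-$ is Jensen's inequality, because $u_n$ is $\mathcal G_n$-measurable.

It remains to count interviews. Let $M=\sum_n2^{\ell_n}$. Each term is at most $N$ and has mean $L/2+1$. By (F2), $M\le N(L+2+\ln N)$ with probability at least $1-1/N$.

Given the depths, the number of interviews with arm $k$ required by a fixed design value $v$ is Binomial$(M,v)$. There are at most $N^2$ pairs $(k,v)$. By (F2), with probability at least $1-1/N$, all these numbers are at most $2Mv+3\ln N$.

On both events, since $Nu_{N,k}\ge1$, the number of times the loop pulls arm $k$ is at most

$$\tau(2L+4+5\ln N)Nu_{N,k}\le\tau Ac_{N,k}\le\frac{Tc_{N,k}}{N+K}.$$

The algorithm then completes within $T$ rounds, and

$$\|\hat\alpha-\bar\alpha\|_1\le\Big\|\hat\alpha-\frac{c_N}{N+K}\Big\|_1+\Big\|\frac{c_N}{N+K}-\bar\alpha\Big\|_1\le\frac{2K}T+\frac{2K}N.$$

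The map $\alpha\mapsto G(\mu\alpha)$ is 1-Lipschitz in $\ell_1$, and the failure events contribute at most $2/N$. This proves the last claim. ∎

**Lemma 2.** Given $S$, the vector $(\hat\mu_j-\mu_S)\alpha$ is the sum over $s\le2^j$ and $k\in[K]$ of the independent centered vectors

$$2^{-j}\alpha_k\big(Y_{s,k}\mathbf 1(U_{s,k}\le u_k)/u_k-\mu_Se_k\big).$$

Each has expected squared sup-norm at most $2\cdot4^{-j}\alpha_k^2/u_k$. By (F1),

$$\mathbb E\|(\hat\mu_j-\mu_S)\alpha\|_\infty^2\lesssim\Lambda2^{-j}V_u(\alpha).$$

The triangle inequality gives the first claim. For $j=0$ we also use $\|\mu_S\alpha\|_\infty\le1$.

For $j<L$ we have $\mathbb P(\ell=j)=2^{-j-1}$. Hence $\mathbb EH_i^u=\mathbb Eh_{i,L-1}(z)$, which is at least $F_i(z)$ by Jensen's inequality. By (1),

$$\mathbb E(H_i^u)^2\le\sum_{j<L}2^{j+1}\mathbb E\delta_j(\alpha)^2\lesssim\Lambda^2V_u(\alpha).\qquad∎$$

**Lemma 3.** For probability vectors $a,b$,

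$$\sum_k\frac{(a_k-b_k)^2}{a_k+b_k}\le2\sum_k(\sqrt{a_k}-\sqrt{b_k})^2\le2\,\mathrm{KL}(a\|b).$$

The triangle and Cauchy–Schwarz inequalities therefore give

$$\gamma_{n,j}\le\sqrt{2P_{n,j}\,\mathrm{KL}(\alpha_n^j\|\alpha_n^-)},\qquad P_{n,j}=\sum_k\|\zeta_je_k\|_\infty^2(\alpha_{n,k}^j+\alpha_{n,k}^-).$$

Since $\zeta_j$ is $\mathcal G_n^j$-measurable, we may replace $\alpha_{n,k}^j$ by $\alpha_k^*$ in $\mathbb EP_{n,j}$. Conditionally on the instance and $\mathcal G_n$, the panel $Z_n$ is fresh, while $\alpha^*$, $\alpha_n^-$ and $u_n$ are fixed. Lemma 2 with $\alpha=e_k$, followed by Lemma 1, gives

$$\sum_n\mathbb EP_{n,j}\lesssim\Lambda2^{-j}\sum_{n,k}\mathbb E\frac{\alpha_k^*+\alpha_{n,k}^-}{u_{n,k}}=2\Lambda2^{-j}\sum_{n,k}\mathbb E\frac{\alpha_{n,k}}{u_{n,k}}\lesssim2^{-j}KN\Lambda^2.$$

By (F3), $\mathbb E\,\mathrm{KL}(\alpha_n^j\|\alpha_n^-)$ is non-decreasing in $j$. Using (P1), $\mathbb P(\ell_n\ge j)=2^{-j}$ and (F3) again,

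$$\sum_n\mathbb E\,\mathrm{KL}(\alpha_n^j\|\alpha_n^-)\le2^j\sum_n\mathbb E\,\mathrm{KL}(\alpha_n\|\alpha_n^-)\le2^j\ln K.$$

Cauchy–Schwarz over $n$ and the probability space completes the proof. ∎

## C. Proof of Proposition 2

Fix $n$ and $i$ and suppress them where possible. Write $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal G_n]$, $z^j=(\alpha^j,\theta^j)=\mathbb E[z^*\mid\mathcal G_n^j]$ and $H=H_i^{u_n}(z_{n,i};Z_n)$.

*Telescoping.* By (P1),

$$\mathbb E'H=\sum_{j<L}\mathbb E'\big[h_j(z^j)-h_{j-1}(z^j)\big].$$

For $j\ge1$, the function $h_{j-1}$ is convex and is determined by $\mathcal G_n^{j-1}$. Also $\mathbb E[z^j\mid\mathcal G_n^{j-1}]=z^{j-1}$. Jensen's inequality gives $\mathbb E'h_{j-1}(z^j)\ge\mathbb E'h_{j-1}(z^{j-1})$, so

$$\mathbb E'H\le\mathbb E'h_{L-1}(z^{L-1}).\tag{3}$$

*The last level.* Let $(p,p_0)$ be a $\mathcal G_n^{L-1}$-measurable subgradient of $\varphi$ at $(\hat\mu_{L-1}\alpha^{L-1},\theta^{L-1})$. Then $\|p\|_1\le1$ and

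$$\varphi(\mu_S\alpha^*,\theta^*)\ge h_{L-1}(z^{L-1})+p^\top(\mu_S\alpha^*-\hat\mu_{L-1}\alpha^{L-1})+p_0(\theta^*-\theta^{L-1}).$$

Under $\mathbb E'$, the last term has mean zero. The left side has mean $\mathbb E'f(\alpha^*)$, because $S$ is a fresh group.

The matrix $\hat\mu_{L-1}+2\zeta_L$ is the estimate formed from the indices $2^{L-1}<s\le2^L$ alone. Its conditional mean, given the instance and $\mathcal G_n^{L-1}$, is therefore $\mu_S$. Hence

$$\mathbb E'[p^\top\mu_S\alpha^*]=\mathbb E'[p^\top(\hat\mu_{L-1}+2\zeta_L)\alpha^*]=\mathbb E'[p^\top\hat\mu_{L-1}\alpha^{L-1}]+2\,\mathbb E'[p^\top\zeta_L\alpha^L].$$

The second equality conditions the two terms on $\mathcal G_n^{L-1}$ and $\mathcal G_n^L$, respectively. Together with (3), this yields

$$\mathbb E'H\le\mathbb E'f(\alpha^*)+2\,\mathbb E'\big[\delta_L(\alpha_n^-)+\gamma_{n,L}\big].\tag{4}$$

*Clipping.* On $\{\ell_n=j\}$ with $j<L$, inequality (1) gives $|H|\le2^{j+1}(\delta_j(\alpha_n^-)+\gamma_{n,j})$. By (F4), (P1) and (4), the proposition's inequality holds with

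$$\varepsilon_n=\mathbb E'\Big[4\lambda^2\sum_{j<L}2^{j+1}\delta_j(\alpha_n^-)^2+2\lambda\,\delta_L(\alpha_n^-)+2\lambda\sum_{j\le L}\gamma_{n,j}\Big],$$

which does not depend on $i$.

Sum over $n$ and take expectations. The three terms are bounded as follows.

- By Lemmas 1 and 2, the first contributes $O(\lambda^2N\Lambda^4)$.
- By the same lemmas, Cauchy–Schwarz and $2^{-L}\le2K/N$, the second contributes $O(\lambda\Lambda^{3/2}\sqrt{KN})$.
- By Lemma 3, the third contributes $O(\lambda\Lambda^{5/2}\sqrt{KN})$.

Each is $O(K\Lambda^2)$ by the choice of $\lambda$. ∎

## D. Proof of Proposition 3

Define $W_i^u(z;Z)=\exp\big(-\rho(\lambda H_i^u(z;Z))\big)-1$.

*Averages over all panels.* Fix the instance and a triple $(i,u,z)$. The inequality $e^x\le1+x+x^2$ holds for $x\le e-1$. With (F4), it gives $W\le-\lambda H+\lambda^2H^2$. We also have $W\le e-1$ and $W^2\le(e-1)^2\lambda^2H^2\le3\lambda^2H^2$. By Lemma 2, for an absolute constant $C_0$,

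$$\mathbb Ee^W\le1+\mathbb EW+\mathbb EW^2\le e^{b_i^u(z)},\qquad b_i^u(z)=-\lambda F_i(z)+C_0\lambda^2\Lambda^2V_u(\alpha).$$

Put

$$\Gamma_n=\sup_{i,u,z}\Big[\sum_{t\le n}W_i^u(z;Z_t)-n\,b_i^u(z)\Big].$$

For each fixed triple, the exponential of the bracket has mean at most 1.

Round every coordinate of $z$ down to a multiple of $N^{-4}$. The entries of $\hat\mu_j$ are at most $N$, so $H$ changes by at most $2^{L+1}(KN+1)N^{-4}\le4N^{-2}$. Moreover, $F_i$ changes by at most $(K+1)N^{-4}$, and $V_u$ does not increase. So the bracket decreases by at most $O(1)$.

There are at most $(J+1)(1+\log_2N)^K(N^4+1)^{K+1}$ rounded triples. Bounding their maximum by the logarithm of a sum of exponentials gives

$$\mathbb E\Gamma_n\lesssim K\Lambda.\tag{5}$$

*The newest panel.* Fix $i$ and a deterministic, coordinatewise non-decreasing sequence of designs $\mathbf v=(v_1,\dots,v_N)$. In the notation of (P2), let

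$$W_{n,t}=W_i^{v_n}\big(z_{n,i}[v_n];Z_t\big),\qquad \mathcal M(\mathbf v,i)=\prod_{n=1}^N\frac{1+W_{n,n}}{1+\frac1n\sum_{t\le n}W_{n,t}}.$$

By the symmetry in (P2), the $n$th factor averages to 1 over the permutations of $Z_1,\dots,Z_n$. All later factors are invariant under these permutations. The panels are exchangeable, so we can remove the factors in the order $n=1,2,\dots,N$ without changing the expectation. Thus $\mathbb E\mathcal M(\mathbf v,i)=1$.

Each coordinate of $\mathbf v$ is determined by the first times at which it reaches its possible values above $1/N$. So there are at most $(N+1)^{K\log_2N}$ such sequences. For the realized sequence $\mathbf u$ and any random index $I$, Jensen's inequality gives

$$\mathbb E\ln\mathcal M(\mathbf u,I)\le\ln\sum_{\mathbf v,i}\mathbb E\mathcal M(\mathbf v,i)\lesssim K\Lambda^2.\tag{6}$$

By (P2), the $n$th numerator of $\mathcal M(\mathbf u,I)$ is $e^{-\psi_{n,I}}$. Applying $\ln(1+x)\le x$ to the denominators,

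$$\ln\mathcal M(\mathbf u,I)\ge-\sum_n\psi_{n,I}-\sum_n\Big(b_I^{u_n}(z_{n,I})+\frac{\Gamma_n}n\Big).$$

Since $F_I(z_{n,I})\ge f_I(\alpha_n)$, this rearranges to

$$\lambda\sum_nf_I(\alpha_n)\le\sum_n\psi_{n,I}+\ln\mathcal M(\mathbf u,I)+\sum_n\frac{\Gamma_n}n+C_0\lambda^2\Lambda^2\sum_nV_{u_n}(\alpha_n).$$

By (6), (5) and Lemma 1, each of the last three terms has expectation at most $O(K\Lambda^2)$. ∎

## E. Proof of Theorem 1

*Linearization.* Let $v\in\mathcal V_B$ be a subgradient of $G$ at $\bar x=\mu\bar\alpha$. Put $w=v^\downarrow$ and $a=G(\bar x)-v^\top\bar x$. By symmetry, $G(y)\ge a+G_w(y)$ for every $y$. By rearrangement and convexity,

$$G(\bar x)\le a+G_w(\bar x)\le a+\frac1N\sum_nG_w(\mu\alpha_n).$$

Let $w^{(n)}=\mathbb E[w\mid\mathcal G_n]\in\mathcal W_B$. Since $G_w(y)$ is linear in $w$, we have $G(y)\ge\mathbb E[a\mid\mathcal G_n]+G_{w^{(n)}}(y)$ simultaneously for all $y$. Take $y=\mu\alpha^*$. The intercepts cancel in expectation, so

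$$\mathbb E[G(\mu\bar\alpha)-G(\mu\alpha^*)]\le\frac1N\sum_n\mathbb E\big[G_w(\mu\alpha_n)-G_{w^{(n)}}(\mu\alpha^*)\big].$$

Given all other variables, draw $I$ from $q(w)$. Let $Q_n^-$ and $Q_n$ be its conditional laws given $\mathcal G_n$ and $\mathcal F_n$. As $q$ is affine, $Q_n^-=q(w^{(n)})$. Proposition 1 now gives

$$\mathbb E[G(\mu\bar\alpha)-G(\mu\alpha^*)]\le\frac\kappa N\sum_n\mathbb E\Big[f_I(\alpha_n)-\sum_iQ_{n,i}^-f_i(\alpha^*)\Big]+\frac4N.\tag{7}$$

*Combining the estimates.* The variables $\psi_{n,i}\in[-1,1]$ are $\mathcal F_n$-measurable. The Gibbs variational inequality gives

$$\begin{aligned}\mathbb E[\psi_{n,I}\mid\mathcal F_n]&\le\mathrm{KL}(Q_n\|Q_n^-)+\ln\sum_iQ_{n,i}^-e^{\psi_{n,i}}\\&\le\mathrm{KL}(Q_n\|Q_n^-)+\sum_iQ_{n,i}^-(\psi_{n,i}+\psi_{n,i}^2).\end{aligned}$$

By (F3), the expected divergences sum to at most $\ln(J+1)\lesssim\Lambda$. Since $Q_n^-$ is $\mathcal G_n$-measurable, Proposition 2 yields

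$$\sum_n\mathbb E\psi_{n,I}\le\lambda\sum_n\mathbb E\sum_iQ_{n,i}^-f_i(\alpha^*)+O(K\Lambda^2).$$

By Proposition 3, the sum in (7) is therefore at most $O(K\Lambda^2/\lambda)=O(\Lambda^3\sqrt{KN})$. We have $\kappa\lesssim\Lambda$, $N\gtrsim T/(\Lambda\tau)$ and $\tau\le1+B/m$. So Lemma 1 gives

$$\mathbb E\bar R^{(T)}\lesssim\Lambda^4\sqrt{K/N}\lesssim\Lambda^{9/2}\sqrt{K(1+B/m)/T}.\tag{8}$$

*Removing the prior.* There are finitely many deterministic strategies that use only the rounded bits, and MO-Panel$(\pi)$ is a mixture of them. Bound (8) holds for every finitely supported prior. By von Neumann's minimax theorem, for every finite set of instances some mixture satisfies (8) on each instance in the set.

The mixtures satisfying (8) on a given instance form a closed subset of a compact simplex. By the finite intersection property, one mixture satisfies (8) on all instances. Lemma 4 transfers the bound to $R^{(T)}$. ∎

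## F. Proofs of the lower bounds

**Theorem 2.** In view of the scalar bound, it suffices to prove a lower bound of order $\sqrt{KB/(mT)}$. Put

$$n=\lfloor K/2\rfloor,\qquad \epsilon^2=\frac{nB}{5120\,mT}.$$

The assumption on $T$ gives $\epsilon\le1/(8n)$.

*Instances.* Split the population into $n$ equal blocks, and split block $b$ into halves $(b,+)$ and $(b,-)$. Arm $(b,\sigma)$ has base mean $3/4$ on half $(b,\sigma)$, base mean $1/4$ on half $(b,-\sigma)$, and base mean $1/2$ elsewhere. If $K$ is odd, duplicate one arm.

Independently for each block, draw a uniform sign $\sigma_b$ and a uniform subset $A_b$ of half $(b,\sigma_b)$ of size $a=D/(nB)$. Add $\epsilon$ to the means of the members of $A_b$ under every arm. All costs are independent Bernoulli variables.

Let $A_b'$ be any $a$ members of the other half of block $b$. Write $x(A)$ for the average of $x$ over a set $A$. Choosing one of $A_b,A_b'$ in each block selects $D/B$ individuals, so

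$$G(x)\ge\frac1n\sum_b\max\{x(A_b),x(A_b')\}.\tag{9}$$

For $x=\mu\alpha$, put $y_b=(\alpha_{b,\sigma_b}-\alpha_{b,-\sigma_b})/4$. The $b$th maximum equals $\frac12+\frac\epsilon2+|y_b+\frac\epsilon2|$.

The mixture with weight $\frac1{2n}-\epsilon$ on each arm $(b,\sigma_b)$ and $\frac1{2n}+\epsilon$ on each arm $(b,-\sigma_b)$ gives everyone mean cost at most $\frac12+\frac\epsilon2$. Hence $G(\mu\alpha^*)=\frac12+\frac\epsilon2$.

Let $\hat\sigma_b$ be the sign of the less frequently pulled arm of block $b$, with ties broken by a fixed rule. If $\hat\sigma_b\ne\sigma_b$, then $y_b\ge0$ at $\hat\alpha$, and the $b$th maximum exceeds the optimum by at least $\epsilon/2$.

*Information.* Fix $b$ and the parameters of the other blocks. Let $N_b$ count the observations from block $b$, and let $n_0=\lfloor8mT/n\rfloor$. Switching off the extra $\epsilon$ in this block after its first $n_0$ observations does not change the probability of $\{N_b\le n_0,\ \hat\sigma_b=\sigma_b\}$.

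Compare this modified experiment with the null experiment in which block $b$ has no extra $\epsilon$. Each of the first $n_0$ observations that falls in $A_b$ contributes divergence at most $10\epsilon^2$. Under the null, the observations are independent of $(\sigma_b,A_b)$, and each member of the block lies in $A_b$ with probability $1/B$.

By the chain rule, $\mathrm{KL}(\text{null}\,\|\,\text{modified})$, averaged over $(\sigma_b,A_b)$, is at most $10\epsilon^2n_0/B\le1/64$. Pinsker's inequality gives

$$\mathbb P(\hat\sigma_b=\sigma_b)\le\tfrac12+\tfrac18+\mathbb P(N_b>n_0).$$

At most $n/8$ blocks can have $N_b>n_0$. So the expected fraction of incorrect signs is at least $1/4$. At $x=\mu\hat\alpha$, the right side of (9) therefore has expectation at least $G(\mu\alpha^*)+\epsilon/8$.

*Realized costs.* Fix the instance. For a set $A$ of size $a$, the martingale average $(\bar X-\mu\hat\alpha)(A)$ has second moment at most $1/(4aT)$. Replacing $\mu\hat\alpha$ by $\bar X$ in (9) thus loses, in expectation, at most

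$$\frac1{\sqrt{aT}}=\epsilon\sqrt{5120\,m/D}\le\frac\epsilon{16}.$$

Hence some instance has $\mathbb ER^{(T)}\ge\epsilon/16$. ∎

**Proposition 4.** Let $\xi$ be Binomial$(M+1,1/2)$. Let $P_0$ and $P_1$ be the laws of $\xi/(M+1)$ conditioned on $\xi$ being even and odd. Their first $M$ moments agree, because the $(M+1)$st finite difference of a polynomial of degree at most $M$ vanishes.

On $[\frac i{M+1},\frac{i+1}{M+1})$, their distribution functions $\Phi_0,\Phi_1$ differ by $2^{-M}\binom Mi$ in absolute value. Thus $\int_0^1|\Phi_0-\Phi_1|=1/(M+1)$.

For a law $P$ with distribution function $\Phi$, let $\mathsf G(P)=\int_0^1(1-\Phi^2)$. This is the expected maximum of two independent draws. With $\bar P=(P_0+P_1)/2$,

$$\mathsf G(\bar P)-\frac{\mathsf G(P_0)+\mathsf G(P_1)}2=\frac14\int_0^1(\Phi_0-\Phi_1)^2\ge\frac1{4(M+1)^2}.$$

So some $P'\in\{P_0,P_1\}$ has $\delta:=\mathsf G(\bar P)-\mathsf G(P')\ge\frac1{4(M+1)^2}$.

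Let arm 1 have independent Bernoulli costs whose means are drawn i.i.d. from $P\in\{\bar P,P'\}$. Let arm 2 impose the constant cost $\mathsf G(P')+\delta/2$ on everyone. The law of at most $M$ answers from one individual depends only on the first $M$ moments of $P$. Hence the history has the same law under both choices, and so $r=\mathbb E\hat\alpha_1$ is the same under both.

As $D\to\infty$, the GGI of the means of arm 1 converges in $L_1$ to $\mathsf G(P)$. Here $G(\mu\alpha)$ is linear in $\alpha$, so the two expected pseudo-regrets are $r\delta/2+o(1)$ and $(1-r)\delta/2+o(1)$. One of them is at least $\delta/4-o(1)$. By the same linearity and Jensen's inequality, $\mathbb ER^{(T)}\ge\mathbb E\bar R^{(T)}$ on each instance. ∎
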